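# Worst-Case Piecewise-Linear Approximation of Posynomials in a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust geometric program can be approximated by a robust linear program once the logarithm of each posynomial is replaced by a maximum of affine functions. The usual count of affine pieces is exponential in the number of terms $k$. We ask how many pieces are needed when the posynomial has a fixed number $n$ of variables, its exponents and coefficients are arbitrary, and the error must be at most $\epsilon$ on all of $\mathbf R^n$.

For $k\ge n+1$ and $\epsilon$ below a threshold depending only on $n$, the worst case has order $k^{(n+1)/2}\epsilon^{-n/2}$ when $n$ is odd, and $(k/\epsilon)\log\min\{k,1/\epsilon\}$ when $n=2$. For even $n\ge4$, it has order $k^{n/2}\epsilon^{-n/2}$ times a factor between the first and the $(n/2)$th power of this logarithm. All constants depend only on $n$. The example that forces the logarithm also disproves a conjecture of Bürgisser on random sparse polynomial systems.

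**Key words:** Geometric programming, Hellinger distance, piecewise-linear function, robust linear programming, upper bound theorem.

## 1 Introduction

### 1.1 Piecewise-linear approximation of posynomials

In logarithmic coordinates, a *posynomial* with $k$ terms and $n$ variables becomes the convex function

$$f(y)=\mathbf{lse}(Ay+b)=\log\sum_{j=1}^k e^{a_j^Ty+b_j},\qquad y\in\mathbf R^n. \tag{1}$$

Let $N(f,\epsilon)$ be the least number of affine functions $g_i$ such that

$$f(y)-\epsilon\le\max_i g_i(y)\le f(y),\qquad \forall\,y\in\mathbf R^n. \tag{2}$$

Equivalently, it is the least number of monomials whose maximum approximates the posynomial within the factor $e^\epsilon$. We write $N(k,n,\epsilon)$ for the supremum of $N(f,\epsilon)$ over all $A\in\mathbf R^{k\times n}$ and $b\in\mathbf R^k$.

Hsiung, Kim, and Boyd [HKB08] use such piecewise-linear (PWL) approximations to turn a robust geometric program (GP) into a robust linear program (LP), with one constraint per piece. They approximate $\mathbf{lse}$ on all of $\mathbf R^k$, and observe that this becomes prohibitive as $k$ grows. They therefore split each constraint conservatively into two-term constraints, for which they find the best approximations exactly.

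A given constraint, however, evaluates $\mathbf{lse}$ only on an affine set, whose dimension can be far below $k$. We ask how much of the curse of dimensionality remains when that dimension is fixed and the data are unrestricted.

### 1.2 Earlier work

The rate $\epsilon^{-n/2}$ is classical for Lipschitz convex functions on bounded sets [Dud74, BI75], and asymptotic formulas are known for smooth convex bodies [Gru93]. Applied to (1), these results involve the size of the domain and of the exponents, or hold only as $\epsilon\to0$ for a fixed function.

At the other extreme, the upper bound theorem [McM70] says that a maximum of $k$ affine functions on $\mathbf R^n$ has $O(k^{\lceil n/2\rceil})$ vertices. But $\max_j(a_j^Ty+b_j)$ can differ from $f$ by $\log k$, and terms that never attain the maximum can determine the shape of $f$. The closest combinatorial relative of our result is the shallow packing lemma [DEG16], which concerns the $\ell_1$ distance between small sets cut off by halfspaces. The right power of $\epsilon$ requires the Hellinger distance instead.

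Robust GP is co-NP hard in general [CG14]. Further conservative approximations appear in [SBH18], and a heuristic for PWL fitting in [MB09]. We know of no earlier estimate of the joint growth of $N(k,n,\epsilon)$ in $k$ and $\epsilon$ for fixed $n$.

### 1.3 Overview and outline

We show that one affine piece can serve one Hellinger ball of radius about $\sqrt\epsilon$. We then construct a measure for which balls are heavy and the total mass is small. The first property follows the idea, due to Gromov [Gro83], that local contractibility forces volume. The second combines the sampling method of Clarkson and Shor [CS89] with Seidel's proof of the asymptotic upper bound theorem [Sei95].

In §2 we state the result and apply it to robust GPs. The upper bound is derived in §3 and the lower bounds in §4. Open points are listed in §5. The technical proofs are in the appendices.

Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $n$.

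## 2 The number of pieces

### 2.1 Main result

Define

$$\Lambda=1+\log_2\min\{k,1/\epsilon\},\qquad
\Phi=\begin{cases}k^{(n+1)/2},& n\text{ odd},\\ k^{n/2}\Lambda^{n/2},& n\text{ even}.\end{cases}$$

**Theorem 1.** *Let $n\ge1$ and $k\ge n+1$. For $0<\epsilon\le1$,*

$$N(k,n,\epsilon)\lesssim\Phi\,\epsilon^{-n/2}. \tag{3}$$

*There is $\epsilon_n>0$, depending only on $n$, such that for $0<\epsilon\le\epsilon_n$,*

$$N(k,n,\epsilon)\gtrsim\begin{cases}k^{(n+1)/2}\epsilon^{-n/2},& n\text{ odd},\\ k^{n/2}\Lambda\,\epsilon^{-n/2},& n\text{ even}.\end{cases} \tag{4}$$

The bounds match for all odd $n$ and for $n=2$. For every $n$ and fixed $\epsilon\le\epsilon_n$, the growth in $k$ has order exactly $k^{\lceil n/2\rceil}$. The case $k=2$, $n=1$ is the inverse-square decay of the error observed numerically in [HKB08].

### 2.2 Robust LP approximation

Consider a robust constraint with $k$ terms,

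$$\sup_{u\in\mathcal U}\mathbf{lse}\Big(A^0x+b^0+\sum_{l=1}^L u_l(A^lx+b^l)\Big)\le0. \tag{5}$$

Let $n+1\ge2$ be the dimension of the span of the all-ones vector $\mathbf 1$, the vectors $b^1,\dots,b^L$, and the columns of $A^0,\dots,A^L$.

**Corollary 1.** *For $0<\epsilon\le1$ there are $\lesssim\Phi\,\epsilon^{-n/2}$ functions $h_i(x,u)$, affine in each argument, with the following property for every set $\mathcal U$. The robust linear constraints $\sup_{u\in\mathcal U}h_i(x,u)\le-\epsilon$ together imply (5), and (5) implies the same constraints with right-hand side $0$.*

*Proof.* Let the columns of $A$ complete $\mathbf 1$ to a basis of the span. The argument of $\mathbf{lse}$ in (5) equals $Ay+b^0+t\mathbf 1$, where $y$ and $t$ are affine in each of $x$ and $u$. Apply (3) with $b=b^0$, and set $h_i=t+g_i(y)$. □

For example, $n\le q$ when the posynomial involves $q$ design variables and the uncertainty consists of multiplicative errors in them.

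The two-term reduction of [HKB08] has no comparable accuracy guarantee, even for $n\le 2$. Take the terms $\exp(\beta w_j^T(x+u)-c)$, where $w_1,\dots,w_k\in\mathbf R^2$ are distinct unit vectors and $\|u\|_2\le1$. As $\beta\to\infty$, the point $x=0$ is feasible for $c=\beta+o(1)$. The reduction maximizes $k-2$ of the terms separately, so it requires $c\ge\beta+\log(k-1)$.

## 3 The upper bound

### 3.1 Pieces and Hellinger balls

Let $p_j(y)=\exp(a_j^Ty+b_j-f(y))$ be the share of the $j$th term. Define the *Hellinger distance* and its balls by

$$d(y,y')=\big\|\sqrt{p(y)}-\sqrt{p(y')}\big\|_2,\qquad B(y,r)=\{y'\mid d(y,y')\le r\}.$$

Put $\gamma=4(n+2)$.

**Lemma 1.**

*(a) If $g\le f$ is affine and $f-g\le\epsilon$ at $y$ and $y'$, then $d(y,y')^2\le2\epsilon$.*

*(b) If $\gamma r^2\le1$, then for every $y_0$ there is an affine $g\le f$ with $f-g\le\gamma r^2$ on the convex hull of $B(y_0,r)$. Hence this hull has $d$-diameter at most $\sqrt{2\gamma}\,r$.*

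See Appendix A for the proof.

### 3.2 A measure adapted to the accuracy

In this subsection, $\epsilon\le 1$ is a power of $1/2$ and the $a_j$ affinely span $\mathbf R^n$. Let $\mathcal D=\{1,1/2,\dots,\epsilon\}$. For a probability vector $p$ and $z\in\mathbf R^k$, define

$$p_j^\tau=\min\{p_j,\tau\},\qquad T(\tau)=\sum_jp_j^\tau,\qquad
|z|_p=\sum_{\tau\in\mathcal D}\sum_{i<j}\frac{p_i^\tau p_j^\tau}{\sqrt\tau\,T(\tau)}\,|z_i-z_j|.$$

The function $v\mapsto|Av|_{p(y)}$ is a norm on $\mathbf R^n$ that varies continuously with $y$. It is the support function of the zonotope

$$Z(y)=\sum_{\tau\in\mathcal D}\sum_{i<j}\frac{p_i^\tau p_j^\tau}{\sqrt\tau\,T(\tau)}\,[-1,1]\,(a_i-a_j),\qquad p=p(y).$$

We define the measure $\mu(S)=\int_S\mathbf{vol}\,Z(y)\,dy$.

**Proposition 1.** *Let $R=\frac13\sqrt{\epsilon/\gamma}$. If $B(y_0,R)$ is a bounded subset of $\mathbf R^n$, then $\mu(B(y_0,R))\gtrsim\epsilon^{n/2}$.*

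**Proposition 2.** *We have $\mu(\mathbf R^n)\lesssim\Phi$.*

These are proved in Appendices B and C.

### 3.3 Proof of (3)

We may assume that $\epsilon$ is a power of $1/2$. Let $f$ be any function of the form (1), and let $r=\sqrt{\epsilon/\gamma}$. Let $Y$ be a finite set whose pairwise distances exceed $r$.

Add $n+1$ terms to $f$. Their exponents are the vertices of a simplex containing every $a_j$ in its interior. Choose their coefficients so small that the distances within $Y$ still exceed $r$, and that the new terms have total share at most $1/16$ at each point of $Y$.

As $\|y\|_2\to\infty$, the total share of the new terms tends to one. So all sufficiently remote points are at distance greater than $1$ from $Y$. For the enlarged function, the balls of radius $r/3$ about the points of $Y$ are therefore bounded, and they are disjoint. Propositions 1 and 2, applied with $k+n+1\le2k$ terms, give

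$$|Y|\lesssim\Phi\,\epsilon^{-n/2}.$$

Now return to $f$ and take $Y$ maximal. The balls $B(y,r)$, $y\in Y$, cover $\mathbf R^n$. Lemma 1(b) supplies one affine function for each ball, and together they satisfy (2). □

## 4 Examples and lower bounds

By Lemma 1(a), $N(f,\epsilon)$ is at least the size of any set whose pairwise squared distances exceed $2\epsilon$. Both families below have a parameter $\beta\to\infty$, and it suffices to exhibit finitely many limiting share vectors that are so separated.

### 4.1 Exponents on the moment curve

Take $a_j=(j,j^2,\dots,j^n)$ and $b_j=-\beta j^{n+1}$. We use the following subsets $J\subseteq\{1,\dots,k\}$ of size $n+1$, familiar from cyclic polytopes.

- For odd $n$, take the union of $(n+1)/2$ of the pairs $\{1,2\},\{3,4\},\dots$
- For even $n$, take $\{1\}$ together with $n/2$ of the pairs $\{2,3\},\{4,5\},\dots$

There are $\gtrsim k^{\lceil n/2\rceil}$ such sets. The polynomial $\pi_J(t)=\prod_{i\in J}(t-i)$ is positive at each index outside $J$. Choose $y_J$ so that $a_j^Ty_J-j^{n+1}=-\pi_J(j)+\text{const}$.

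Then $p(\beta y_J+v)$ tends to the distribution on $J$ proportional to $\exp(a_j^Tv)$. The $a_j$, $j\in J$, are affinely independent, so every positive distribution on $J$ arises in this way.

Keep the distributions whose masses on $J$ are all at least $1/(2n+2)$. Their square roots fill a fixed region of the $n$-sphere, so we can select $\gtrsim\epsilon^{-n/2}$ of them with pairwise squared distances above $2\epsilon$. Distributions belonging to different sets $J$ have squared distance at least $1/(2n+2)$. Thus, for $\epsilon<1/(4n+4)$,

$$N(k,n,\epsilon)\gtrsim k^{\lceil n/2\rceil}\epsilon^{-n/2}.$$

This proves (4) for odd $n$.

### 4.2 Exponents on hyperbolas

Let $n=2h$ and $K=\lfloor k/h\rfloor$. If $K<3$, then $\Lambda\lesssim1$ and §4.1 suffices. Otherwise use the variables $(u_l,v_l)$, $l=1,\dots,h$, and the terms

$$\exp\big(\beta^ju_l+\beta^{K+1-j}v_l\big),\qquad l=1,\dots,h,\quad j=1,\dots,K. \tag{6}$$

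(Splitting one term into equal parts brings the count to $k$ without changing $f$.)

For each $l$, choose a *window* $[i_l,e_l]\subseteq[1,K]$ with $m_l=e_l-i_l-1\ge1$ interior indices, and let $m=\sum_lm_l$. For $x=(\xi,\eta)\in[1/4,1/2]^n$, set

$$u_l=\beta^{-e_l}\log\xi_l,\qquad v_l=\beta^{-(K+1-i_l)}\log\eta_l.$$

Term $(l,j)$ then equals $\xi_l^{\beta^{j-e_l}}\eta_l^{\beta^{i_l-j}}$. It tends to $1$ inside the window, to $\eta_l$ and $\xi_l$ at the two ends, and to $0$ outside. The limiting sum $S$ of all terms lies in $[m,2m]$.

For fixed windows, $\sqrt{x_i/m}$ is the ratio of $\sqrt{x_i/S}$ to $\sqrt{m/S}\ge1/\sqrt2$. Both quantities are $1$-Lipschitz functions of $\sqrt p$. Hence the limits for $x$ and $x'$ are at distance

$$\gtrsim\|x-x'\|_\infty/\sqrt m. \tag{7}$$

For different choices of windows the supports differ, so the squared distance is at least $1/(8\max\{m,m'\})$.

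Let $M=\lfloor\min\{K/3,c/\epsilon\}\rfloor$, with $c>0$ small and depending only on $n$. For small enough $\epsilon_n$ we have $M\ge1$. Use all windows with $i_l\le K/3$ and $m_l\le M$. Different choices are then separated, and by (7) each contributes $\gtrsim(m\epsilon)^{-h}$ separated limits. Therefore

$$N(k,n,\epsilon)\gtrsim K^h\epsilon^{-h}\sum_{m_1,\dots,m_h=1}^M(m_1+\dots+m_h)^{-h}\gtrsim K^h\epsilon^{-h}\log(2M),$$

since each dyadic range of $\max_lm_l$ contributes $\gtrsim1$ to the sum. As $\log(2M)\gtrsim\Lambda$, this completes the proof of Theorem 1. □

### 4.3 A consequence for random sparse systems

Consider the system

$$\sum_{j=1}^k c_{ij}\,e^{b_j/2}x^{a_j}=0,\qquad i=1,\dots,n,$$

with independent standard Gaussian $c_{ij}$. By [EK95], its expected number of nondegenerate positive solutions is a constant, depending only on $n$, times

$$V(f)=\int_{\mathbf R^n}\sqrt{\det\nabla^2f(y)}\,dy.$$

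This integral is $2^n$ times the $n$-dimensional volume of the image of $y\mapsto\sqrt{p(y)}$. The expectation is at most $2^{1-n}\binom kn$ [BET19]; see also [ETT23].

**Corollary 2.** *For $k\ge n+1$, the supremum of this expectation over $A$ and $b$ is $\asymp k^{(n+1)/2}$ for odd $n$, and $\asymp k\log k$ for $n=2$. For $n=2$ and $k\ge6$, the order $k\log k$ is attained with $b=0$, integer exponents, and a triangle as Newton polygon.*

*Proof.* We may assume that the $a_j$ affinely span $\mathbf R^n$, since otherwise $V(f)=0$. Given a compact set of points $y$, take $\epsilon$ below all shares on it. By (10) in Appendix B, $(v^T\nabla^2f(y)v)^{1/2}\le3|Av|_{p(y)}$ there. So $\sqrt{\det\nabla^2f}\lesssim\mathbf{vol}\,Z$, and Proposition 2 gives the upper bounds.

The limits in §4.1 and §4.2 hold together with first derivatives in $v$ and $x$, uniformly on compact sets. So for large $\beta$, each set $J$ contributes $\gtrsim1$ to $V(f)$. For $n=2$, (7) shows that each window contributes $\gtrsim1/m$. Summing over all windows gives $\gtrsim K\log K$.

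Finally, take $K=k-3$ and $\beta$ integral, and add to (6) the exponents $(0,0)$, $(\beta^{K+2},0)$, and $(0,\beta^{K+2})$. Their triangle contains all the other exponents. At the points used in §4.2, the first new term equals $1$ and the other two tend to $0$. This only replaces $m$ by $m+1$. □

Bürgisser [Bür23, Conjecture 1] conjectured that for $b=0$ the expectation is at most $\kappa k^{n/2}$, where $\kappa$ depends only on $n$ and the number of vertices of the Newton polytope. Corollary 2 disproves this for $n=2$.

## 5 Conclusions

With the number of variables fixed, the number of pieces a posynomial needs is polynomial in its number of terms, whatever the size of its data. We have found the exact worst-case order, at small error, for odd $n$ and for $n=2$. For even $n\ge4$ a gap of $\Lambda^{n/2-1}$ remains.

The results concern the size of approximations without auxiliary variables. We have not estimated the time needed to construct them, or the dependence of the constants on $n$.

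## A Proof of Lemma 1

For points $y_l$ and convex weights $\theta_l$,

$$\sum_j\prod_lp_j(y_l)^{\theta_l}=\exp\Big(f\big(\textstyle\sum_l\theta_ly_l\big)-\sum_l\theta_lf(y_l)\Big). \tag{8}$$

For (a), use $y,y'$ with equal weights. The left side is $1-d(y,y')^2/2$, and the right side is at least $e^{-\epsilon}\ge1-\epsilon$.

For (b), we use the known fact that the weighted arithmetic and geometric means of numbers in $[\alpha,\omega]$, $\alpha>0$, differ by at most $(\sqrt\omega-\sqrt\alpha)^2$. To see it, write the geometric mean as $\alpha^{1-t}\omega^t$. By convexity of the exponential, the difference is at most

$$\varphi(t)=(1-t)\alpha+t\omega-\alpha^{1-t}\omega^t.$$

This function is concave and nonnegative on $[0,1]$, so $\varphi(t)\le2\varphi(1/2)=(\sqrt\omega-\sqrt\alpha)^2$.

Now let $y_1,\dots,y_{n+2}\in B(y_0,r)$. Let $\alpha_j$ and $\omega_j$ be the least and greatest of $p_j(y_1),\dots,p_j(y_{n+2})$. Then

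$$\sum_j(\sqrt{\omega_j}-\sqrt{\alpha_j})^2\le2\sum_{l=1}^{n+2}d(y_l,y_0)^2\le\gamma r^2/2.$$

So (8) is at least $1-\gamma r^2/2\ge e^{-\gamma r^2}$. By Carathéodory's theorem, the convex hull of

$$\{(y,f(y)-\gamma r^2)\mid y\in B(y_0,r)\}$$

misses the open convex set $\{(y,t)\mid t>f(y)\}$. A separating hyperplane cannot be vertical, so it is the graph of an affine $g\le f$ with $f-g\le\gamma r^2$ on the ball. This bound extends to the convex hull because $f-g$ is convex. The diameter bound follows from (a). □

## B Proof of Proposition 1

Let $\delta$ be the length metric on $\mathbf R^n$ in which a path has length $\int|A\dot y|_{p(y)}\,dt$. It induces the usual topology.

**Lemma 2.** *If $\delta(y,y')<\sqrt\epsilon/18$, then $d(y,y')^2\le18\sqrt\epsilon\,\delta(y,y')$.*

*Proof.* Let $S$ be a set of indices with mass $P\le1/2$ under $p$. The sums of $p_j^\tau$ over $S$ and over its complement are both at least $\min\{P,\tau\}$, and they add up to $T(\tau)$. So level $\tau$ contributes at least $\min\{P,\tau\}/(2\sqrt\tau)$ to $|1_S|_p$. Taking $\tau\in(P/2,P]$ if $P\ge\epsilon$, and $\tau=\epsilon$ otherwise, gives

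$$|1_S|_p\ge\tfrac13\min\{\sqrt P,\ P/\sqrt\epsilon\}. \tag{9}$$

Up to a constant vector, any $z$ is the integral of the indicators $1_{\{z>t\}}$, and $|z|_p=\int|1_{\{z>t\}}|_p\,dt$. Consequently, a seminorm that vanishes on constants and is bounded by $C|\cdot|_p$ on the indicators in (9) is so bounded everywhere. One instance is

$$\sqrt{\mathbf{var}_p(z)}\le3|z|_p\qquad\text{if }\min_jp_j\ge\epsilon. \tag{10}$$

For another, suppose that $\|\theta\|_\infty\le3$ and $\sum_jp_j\theta_j^2\le9\epsilon$. Then $|\mathbf{cov}_p(\theta,1_S)|\le\min\{6P,3\sqrt{\epsilon P}\}$, and hence

$$|\mathbf{cov}_p(\theta,z)|\le18\sqrt\epsilon\,|z|_p. \tag{11}$$

Put $q=p(y')$. Along a path starting at $y'$, consider

$$\Delta=\sum_j\frac{(p_j-q_j)^2}{p_j+q_j}\ \ge\ \|\sqrt p-\sqrt q\|_2^2.$$

Its derivative is $\mathbf{cov}_p(\theta,A\dot y)$, where $\theta_j=2e_j-e_j^2$ and $e_j=(p_j-q_j)/(p_j+q_j)$. We have $|\theta_j|\le3|e_j|\le3$ and $\sum_jp_j\theta_j^2\le9\Delta$.

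By (11), $\Delta$ grows by at most $18\sqrt\epsilon$ per unit length while $\Delta\le\epsilon$. On a path shorter than $\sqrt\epsilon/18$ it therefore never reaches $\epsilon$, and the claim follows. □

We use the following consequence of [LLNR22, Theorem 1.5 in the arXiv version]:

*A compact metric space whose $n$-dimensional Hausdorff measure is at most $w>0$ has a continuous map to an $(n-1)$-dimensional simplicial complex, all of whose fibers have diameter $\lesssim w^{1/n}$.*

Pulling back a fine open cover of the image, we obtain a finite open cover of the space by sets of diameter $\lesssim w^{1/n}$, with no point in more than $n$ of them.

Let $B=B(y_0,R)$, which is compact. By Busemann's formula [BBI01, §5.5], the Hausdorff measure of $\delta$ has density proportional to the reciprocal volume of the unit ball, which is the polar body $Z(y)^\circ$. John's theorem gives $1/\mathbf{vol}\,Z^\circ\lesssim\mathbf{vol}\,Z$. So $B$ has a cover $\{U_i\}$ as above, with $\delta$-diameters $\lesssim\mu(B)^{1/n}$.

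Suppose that $\mu(B)\le c\,\epsilon^{n/2}$, with $c$ small enough in terms of $n$. By Lemma 2, each $U_i$ then has $d$-diameter at most $\rho=R/(4\sqrt{2\gamma})$. Choose points $y_i\in U_i$ and a subordinate partition of unity $\varphi_i$, and define

$$F(y)=\sum_i\varphi_i(y)\,y_i,\qquad y\in B.$$

The segment from $y$ to $F(y)$ lies in the convex hull of $B(y,\rho)$. By Lemma 1(b), it stays within $d$-distance $R/4$ of $y$.

Let $\Omega=\{y\mid d(y,y_0)<R\}$, a bounded open set. For $y\in\partial\Omega$, the segment avoids the nonempty open set $O=\{y\mid d(y,y_0)<R/2\}$. Homotopy invariance of the Brouwer degree gives $O\subseteq F(\Omega)$.

But $F(B)$ lies in a finite union of convex hulls of at most $n$ points, and so has empty interior. This contradiction proves the proposition. □

## C Proof of Proposition 2

### C.1 Counting vertices with prescribed colors

A finite family $H$ of closed halfspaces in $\mathbf R^{n+1}$ is in *general position* if any members whose boundaries share a point have linearly independent normals. Call $W\subseteq H$ *tight* for $H$ if some point of $\bigcap H$ lies on the boundary of every member of $W$.

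**Lemma 3.** *Let $H_0,\dots,H_n$ be disjoint families whose union is in general position. Suppose $|H_l|\le\kappa_l$, for integers $1\le\kappa_0\le\dots\le\kappa_n$. Then the number of tight sets of the union that consist of one member of each family is*

$$\lesssim\kappa_{n-1}\kappa_{n-3}\cdots,$$

*where the product runs over nonnegative indices and has $\lceil n/2\rceil$ factors.*

*Proof.* Put $u_m=\lfloor(n+1-m)/2\rfloor$. We first recall Seidel's argument, in the following form. If $J$ is tight for $H$ and $|J|=m$, then

$$\#\{W\supseteq J\text{ tight}\}\lesssim\#\{W\supseteq J\text{ tight},\ |W\setminus J|\le u_m\}. \tag{12}$$

The outer normals of a maximal tight set form a basis of the span of all normals, since otherwise we could move until another constraint becomes active. Choose $c$ in this span with nonzero coordinates in each such basis.

For a maximal $W\supseteq J$, split $W\setminus J$ into $W_+$ and $W_-$ by the signs of these coordinates. Among the points of $\bigcap H$ at which $J\cup W_-$ is active, $c^Tx$ is largest exactly where $W$ is active. Thus $W_-$ determines $W$. By minimization, so does $W_+$. One of the two has at most $u_m$ members, and $W$ has at most $2^{n+1}$ subsets. This proves (12).

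For $m=0,\dots,n$, consider families $H$ with

$$H_0\cup\dots\cup H_{m-1}\subseteq H\subseteq H_0\cup\dots\cup H_n,\qquad|H|\le(n+1)\kappa_m.$$

Let $Q_m$ be the largest number, for one such $H$, of pairs $(J,W)$ in which $W$ is tight for $H$, and $J\subseteq W$ consists of one member of each of $H_0,\dots,H_{m-1}$. The number we want is at most $Q_n$, and (12) gives $Q_0\lesssim\kappa_0^{u_0}$.

Let $m\ge1$. By (12), it suffices to count pairs with $|W\setminus J|\le u_m$. Partition $H\setminus(H_0\cup\dots\cup H_{m-1})$ into $\lesssim\kappa_m/\kappa_{m-1}$ blocks of size at most $\kappa_{m-1}$.

Each such $W$ is tight for some family $H'$ made of $H_0,\dots,H_{m-1}$ and at most $u_m$ blocks. Since $|H'|\le(n+1)\kappa_{m-1}$, forgetting the last member of $J$ shows that $H'$ accounts for at most $(n+1)Q_{m-1}$ pairs. Therefore

$$Q_m\lesssim(\kappa_m/\kappa_{m-1})^{u_m}Q_{m-1}.$$

Multiply these bounds. The lemma follows because $u_n=0$, and $u_m-u_{m+1}$ is $1$ when $n-m$ is odd and $0$ otherwise. □

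### C.2 A sampling estimate

For $J=(j_0,\dots,j_n)$, let $D_J=|\det(a_{j_1}-a_{j_0},\dots,a_{j_n}-a_{j_0})|$. For $\lambda\in(0,1]^{n+1}$, define

$$G_\lambda(y)=\sum_JD_J\prod_{l=0}^np_{j_l}(y)\,1_{\{p_{j_l}(y)\le\lambda_l\}}.$$

For $s\in[1,k]^{n+1}$, let $t_0\ge\dots\ge t_n$ be its entries in decreasing order, and put $\Pi(s)=t_{n-1}t_{n-3}\cdots$.

**Lemma 4.** *Let $E$ be the set of $y$ at which $T(\lambda_l)\le2s_l\lambda_l$ for all $l$. Then*

$$\int_EG_\lambda(y)\,dy\lesssim\frac{k^{\lceil n/2\rceil}}{\Pi(s)}\prod_{l=0}^ns_l\lambda_l.$$

*Proof.* Put $x_j(y,w)=\exp(a_j^Ty+b_j-w)$. Draw independent $U_{lj}$, uniform on $(0,2s_l\lambda_l)$. Let $H_l$ consist of the halfspaces $\{(y,w)\mid x_j\le U_{lj}\}$ for which $U_{lj}\le\lambda_l$. Almost surely these families are disjoint and in general position. Let $X$ be the number of tight sets counted in Lemma 3.

Each $|H_l|$ is binomial with mean at most $k/s_l$, and $k/s_l\ge1$. So $\zeta=1+\sum_l|H_l|s_l/k$ satisfies $\mathbf E\,\zeta^{n}\lesssim1$. Lemma 3, with the bounds $\lceil\zeta k/s_l\rceil$ arranged in increasing order, gives

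$$\mathbf E\,X\lesssim k^{\lceil n/2\rceil}/\Pi(s).$$

For a lower bound, fix $J$ with $D_J\ne0$. The equations $U_{lj_l}=x_{j_l}(y,w)$, $l=0,\dots,n$, define a change of variables with Jacobian $D_J\prod_lx_{j_l}$. Restrict it to the region where

$$y\in E,\qquad p_{j_l}(y)\le\lambda_l\ \text{ for all }l,\qquad f(y)\le w\le f(y)+1.$$

There $p_j/e\le x_j\le p_j$ for all $j$, so the $n+1$ chosen halfspaces are present.

Any other pair $(l,j)$ cuts off $(y,w)$ with probability $\min\{x_j,\lambda_l\}/(2s_l\lambda_l)\le1/2$. For each $l$ these probabilities sum to at most $1$. So $(y,w)$ survives with probability at least $e^{-2(n+1)}$. Summing over $J$,

$$\mathbf E\,X\ \ge\ \frac{e^{-3(n+1)}}{\prod_l2s_l\lambda_l}\int_EG_\lambda(y)\,dy.\qquad\square$$

### C.3 Summing over the levels

The volume of a zonotope $\sum_i[-1,1]v_i$ is $2^n$ times the sum of the absolute determinants of all sets of $n$ generators.

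In each such set for $Z(y)$, put first a generator of least level $\tau$, with direction $a_{j_1}-a_{j_0}$. Write every other direction $a_j-a_i$ as $(a_j-a_{j_0})-(a_i-a_{j_0})$, and expand the determinant. In each resulting determinant, one index of each of these other pairs is absent. Summing over that index cancels the factor $T$ in its generator. Thus

$$\mathbf{vol}\,Z\lesssim\sum_{\tau}\frac1{\sqrt\tau\,T(\tau)}\sum_JD_J\,p_{j_0}^\tau p_{j_1}^\tau\prod_{l=2}^n\sum_{\tau'\ge\tau}\frac{p_{j_l}^{\tau'}}{\sqrt{\tau'}},$$

where all levels range over $\mathcal D$.

If $\lambda$ is the least element of $\mathcal D$ that is at least $\max\{p_j,\tau\}$, then

$$p_j^\tau\le\frac{2\tau p_j}{\lambda},\qquad\sum_{\tau'\ge\tau}\frac{p_j^{\tau'}}{\sqrt{\tau'}}\lesssim\frac{p_j}{\sqrt\lambda}.$$

Indeed, $\lambda>\tau$ implies $p_j>\lambda/2$, and the summands decay geometrically on both sides of $\lambda$. Hence

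$$\mathbf{vol}\,Z\lesssim\sum_\tau\ \sum_{\lambda_0,\dots,\lambda_n\ge\tau}\frac{\tau^{3/2}}{T(\tau)\,\lambda_0\lambda_1\sqrt{\lambda_2\cdots\lambda_n}}\,G_\lambda. \tag{13}$$

For each term of (13), partition $\mathbf R^n$ according to the powers of two $\sigma,s_0,\dots,s_n$ defined by

$$\sigma\le T(\tau)/\tau<2\sigma,\qquad s_l\le T(\lambda_l)/\lambda_l<2s_l.$$

The ratio $T(\tau)/\tau$ is nonincreasing in $\tau$ and lies in $[1,\min\{k,1/\tau\}]$. So on a nonempty part,

$$1\le s_l\le\sigma\le\min\{k,1/\epsilon\},\qquad\tau\le1/\sigma,\qquad\lambda_l\le1/s_l.$$

Applying Lemma 4 on each part gives

$$\mu(\mathbf R^n)\lesssim k^{\lceil n/2\rceil}\sum_{\sigma,s}\frac{s_0s_1}{\sigma\,\Pi(s)}\sum_{\tau\le1/\sigma}\sqrt\tau\sum_{\lambda:\ \tau\le\lambda_l\le1/s_l}\ \prod_{l=2}^ns_l\sqrt{\lambda_l}.$$

For $l\ge2$, the sum over $\lambda_l$ is $\lesssim\sqrt{s_l}$. For $l=0,1$, the number of values of $\lambda_l$ is $1+\log_2(1/(\tau s_l))\lesssim(\tau s_l)^{-1/8}$. The remaining sum of $\tau^{1/4}$ is $\lesssim\sigma^{-1/4}$.

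We now pass to the ordered entries $t_l$ of $s$. Using $s_0s_1\le\sigma t_1$, we obtain

$$\mu(\mathbf R^n)\lesssim k^{\lceil n/2\rceil}\sum_{\sigma\ge t_0\ge\dots\ge t_n\ge1}\Big(\frac{t_1}{\sigma}\Big)^{3/8}\frac{\sqrt{t_0t_1\cdots t_n}}{\sqrt\sigma\ t_{n-1}t_{n-3}\cdots}. \tag{14}$$

If $n$ is odd, then $t_0t_2\cdots t_{n-1}\ge\sqrt{t_0t_1\cdots t_n}$. The sum in (14) is then at most $\sum_\sigma\sigma^{-1/2}(1+\log_2\sigma)^{n+1}$, which is $\lesssim1$ because $\sigma$ runs over powers of two.

If $n$ is even, the summand in (14) equals

$$\Big(\frac{t_1}{\sigma}\Big)^{3/8}\Big(\frac{t_0}{\sigma}\Big)^{1/2}\prod_{i=1}^{n/2}\Big(\frac{t_{2i}}{t_{2i-1}}\Big)^{1/2}.$$

Fix $t_1,t_3,\dots,t_{n-1}$, which can be done in at most $\Lambda^{n/2}$ ways. The sums over $t_{2i}\le t_{2i-1}$, then over $t_0\le\sigma$, and then over $\sigma\ge t_1$ are bounded geometric series.

In both cases $\mu(\mathbf R^n)\lesssim\Phi$. □
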